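# Critical Correlations for Marginal Integration and Two Stage Estimators under Normal Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much correlation between regressors the marginal integration and two stage estimators of an additive regression can tolerate. We take normal regressors, errors independent of them, a Gaussian kernel, nonrandom bandwidths of order $n^{-1/5}$ and no trimming. With two regressors of correlation $\rho$, marginal integration is asymptotically normal if $\rho^2<1/3$. If $\rho^2>1/3$ it converges more slowly and has a Cauchy limit, although its usual variance formula is finite for all $\rho^2<1/2$. With three regressors the critical correlation is zero, and with six or more the estimator is inconsistent. The bivariate two stage estimators attain the oracle variance if $\rho^2<1/7$. If $\rho^2>1/7$ and the regression satisfies a sign condition in the tails, they are dominated by a bias that we identify, and they converge more slowly than marginal integration.

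**Keywords and Phrases.** additive regression; marginal integration; two stage estimation; Cauchy limit; random simplices.

**JEL classifications.** C13; C14.

## 1 Introduction

Let $(Y,X,Z)$ be a random vector with $X\in\mathbb R$ and $Z=(Z_2,\dots,Z_d)\in\mathbb R^{d-1}$, $d\ge2$, and suppose that
$$Y=m(X,Z)+\epsilon,\qquad m(x,z)=\alpha+m_1(x)+\sum_{j=2}^d m_j(z_j),\tag{1}$$
where each component has mean zero. Additivity allows a twice differentiable $m_1$ to be estimated at the univariate rate $n^{-2/5}$ (Stone, 1985). One kernel method designed to do so is the marginal integration estimator (M-estimator) of Newey (1994), Tjøstheim and Auestad (1994) and Linton and Nielsen (1995). Another is the two stage estimator (2S1) of Kim, Linton and Hengartner (1999), of which Martins-Filho and Yang (2004) proposed a centered version (2S2).

The simulations of Martins-Filho and Yang contain two observations that their theory does not address. First, all three estimators are little affected by a correlation of 0.25 between regressors and deteriorate sharply at 0.75. Second, the M-estimator was often undefined with a compactly supported kernel, so a Gaussian kernel had to be used. Their regressors are normal, truncated in order to meet the assumptions of the theory. This suggests a question. *Without the truncation, is there a critical correlation at which each estimator breaks down, and what happens beyond it?*

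We show that there is, in the setting described in the abstract. For two regressors it is $1/\sqrt3\approx0.58$ for the M-estimator and $1/\sqrt7\approx0.38$ for the 2S-estimators. The M-estimator fails through its noise, which becomes Cauchy. The 2S-estimators fail, under the sign condition of Corollary 2, through their bias.

The existing theory, including the refinements of Fan, Härdle and Mammen (1998) and Hengartner and Sperlich (2005), works where the design density is bounded away from zero and smoothing windows contain many observations. Sperlich, Linton and Härdle (1999) give further simulation evidence. Seifert and Gasser (1996) showed that sparse design gives the univariate local linear estimator infinite variance under compact kernels, and that Gaussian weights behave better. Holzmann and Meister (2024) average multivariate least squares fits and use enough neighbors to guarantee finite moments.

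The closest limit theory concerns weak overlap in treatment effect models (Khan and Tamer, 2010). Ma and Wang (2020) obtain stable limits for inverse probability weighting when the weights have infinite variance, with an index that depends on the overlap. Our Cauchy limit has a different cause. It appears while the inverse density weights still have finite variance, and its index is always one. For continuous treatments, Verdinelli and Wasserman (2026) keep their truncation levels fixed and remark that the limit may fail to be normal otherwise.

Section 2 defines the estimators. Section 3 gives their asymptotic behavior, Section 4 compares them and Section 5 concludes. Proofs are in the appendix.

## 2 Estimators under Study

We observe a random sample $\{(y_t,x_t,z_t)\}_{t=1}^n$ and estimate $m_1$ at a fixed point $x$. The densities of $(X,Z)$, $X$ and $Z$ are $f$, $f_X$ and $f_Z$. For a kernel $K$ we write $K_h=h^{-1}K(\cdot/h)$ and $R_K=\int K^2$.

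### 2.1 Marginal Integration Estimator

Let $\hat m(x,z)$ be the $d$-variate local linear estimator with product kernel and bandwidths $h_1,\dots,h_d$. The M-estimator is
$$m_1^M(x)=\frac1n\sum_{t=1}^n\hat m(x,z_t)-\bar y=\sum_{t=1}^nW_ty_t-\bar y,$$
where the weights $W_t$ depend only on the regressors. Its noise term is $U_n=\sum_tW_t\epsilon_t$.

### 2.2 Two Stage Estimators

Here $d=2$. Let $\hat f_X$ and $\hat f$ be the kernel density estimators with bandwidths $g_1$ and $(g_1,g_2)$, computed from the full sample. Let $s_t(x)$ be the weights of the univariate local linear smoother on $X$ with bandwidth $h_1$. Then
$$m_1^{2S1}(x)=\sum_ts_t(x)\big(y_t-\hat\gamma(z_t)\big),\qquad \hat\gamma(z)=\frac1n\sum_jK_{g_2}(z_j-z)\frac{\hat f_X(x_j)}{\hat f(x_j,z_j)}\,y_j .$$
The estimator $m_1^{2S2}$ is obtained on replacing every $y_t$ by $y_t-\bar y$. The oracle estimator is $\tilde m_1(x)=\sum_ts_t(x)(m_1(x_t)+\epsilon_t)$.

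## 3 Asymptotic Approximations and Critical Correlations

**Assumption 1** *The error $\epsilon$ is independent of $(X,Z)$, with mean zero and variance $\sigma^2\in(0,\infty)$. Each $m_j$ is twice continuously differentiable, with $|m_j''(t)|\le Ce^{C|t|}$.*

**Assumption 2** *$(X,Z)$ is nonsingular normal with zero means and unit variances. We write $\rho=\{V(E(X|Z))\}^{1/2}$ for the multiple correlation and $\kappa=1-\rho^2$.*

**Assumption 3** *$K$ is the standard normal density. The bandwidths are nonrandom, and $h_j\asymp n^{-\gamma_j}$ with $\gamma_j>0$. We write $\gamma=\sum_j\gamma_j$ and $\bar h=\max_jh_j$.*

### 3.1 Marginal Integration Estimator

Put $H=h_2\cdots h_d$, $N=nh_1H$ and
$$\lambda(z)=Nf(x,z),\qquad G=4\log(1/H),\qquad \Lambda=G^{d/2}\lambda(Z),\qquad p_n=P(\Lambda\le1).$$
Thus $\lambda(z)$ is the expected number of observations per smoothing window at $(x,z)$, and $p_n$ is the share of evaluation points at which the design is sparse. At such a point $\hat m$ can be close to the affine interpolant of the $d+1$ nearest observations. This interpolant is very large when those observations are nearly coplanar.

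To describe the effect, call $a=(a_0,\dots,a_d)$ a *flat configuration* if $a_1,\dots,a_d\in\mathbb R^d$ span a hyperplane, with unit normal $\nu_a$, and $a_0=\sum_{j\ge1}\theta_ja_j$ with $\sum\theta_j=1$. Put $e_a=(1,-\theta_1,\dots,-\theta_d)'$. Let $da$ be Lebesgue measure with $a_1$ running over the first coordinate axis, $a_2,\dots,a_d$ over $\mathbb R^d$, and $a_0$ over the hyperplane. For a point set $\mathcal P$ and $u\in\Pi=\{0\}\times\mathbb R^{d-1}$, define the gap
$$\Gamma(u)=\min_{p\in\mathcal P}|p-u|^2-\max_j|a_j-u|^2.$$
With $\mathcal P$ a unit rate Poisson process on $\mathbb R^d$ and $\vec\epsilon$ a vector of $d+1$ independent errors, let
$$\psi(s)=\frac{\pi}{(d+1)!}\int E|e_a'\vec\epsilon\,|\;E\left|\int_\Pi1\{\Gamma(u)>s\}\,\nu_a'(u-a_1)\,du\right|da.\tag{2}$$
By Lemma 3 in the appendix, $\psi(0)$ and $c_*=\kappa\int_0^\infty\psi(t^{2/d})t^{\kappa-1}dt$ are finite and positive. Below, $\mathcal C$ is a standard Cauchy variable.

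**Theorem 1** *Suppose that Assumptions 1-3 hold with $\gamma\le1$. Let $\rho_c^2=1-\frac{1-\gamma_1}{2(1-\gamma)}$, read as $-\infty$ if $\gamma=1$. Then $p_n=N^{-\kappa}n^{o(1)}$ and*
$$m_1^M(x)-m_1(x)=b_n+U_n+o_p(\bar h^2+p_n)+O_p(n^{-1/2}),\tag{3}$$
*where $b_n=\frac12h_1^2m_1''(x)+\frac12\sum_{j\ge2}h_j^2Em_j''(Z_j)$.*

*(i) If $\rho^2<\rho_c^2$, or if $\rho^2=\rho_c^2$ and $\rho x=0$, then $nh_1p_n^2\to0$ and*
$$\sqrt{nh_1}\,U_n\xrightarrow{d}N(0,v),\qquad v=\sigma^2R_K\int\frac{f_Z^2(z)}{f(x,z)}dz.$$

*(ii) In all other cases $nh_1p_n^2\to\infty$ and $U_n/p_n\xrightarrow{d}c_*\,\mathcal C$.*

**Proof** See appendix.

The variance $v$ is the usual one, and it is finite exactly when $\rho^2<1/2$. Since $\rho_c^2<1/2$ for all bandwidths in Theorem 1, normality always fails before $v$ becomes infinite. Undersmoothing in the $Z$ directions lowers $\rho_c^2$. Setting every $\gamma_j=1/5$ gives the following.

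**Corollary 1** *Suppose that Assumptions 1-3 hold with all $h_j\asymp n^{-1/5}$.*

*a) If $d=2$ and $\rho^2<1/3$, or $d=3$ and $\rho=0$, then $\sqrt{nh_1}\,(m_1^M(x)-m_1(x)-b_n)\xrightarrow{d}N(0,v)$.*

*b) If $d=2$ and $\rho^2>1/3$, or $d=3$ and $\rho>0$, or $d\in\{4,5\}$, then*
$$\frac{m_1^M(x)-m_1(x)}{p_n}\xrightarrow{d}c_*\,\mathcal C,\qquad p_n=n^{-(1-d/5)(1-\rho^2)+o(1)}.$$

For larger $d$ the Cauchy term does not shrink, and a compact support does not remove it.

**Theorem 2** *Suppose that Assumptions 1 and 3 hold with all $\gamma_j$ equal and larger than $1/d$, as when $d\ge6$ and $h_j\asymp n^{-1/5}$. Suppose either that Assumption 2 holds, or that $f$ is supported on a compact rectangle on which it is positive and Lipschitz, with $x$ interior to the support of $X$. Then*
$$m_1^M(x)-m_1(x)\xrightarrow{d}\psi(0)\,\mathcal C.$$
*The limit depends only on $d$ and the distribution of $\epsilon$.*

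**Proof** See appendix.

### 3.2 Two Stage Estimators

The weights in $\hat\gamma$ are nonnegative, and the difficulty is now that they sum to too little. Let $k(\xi)=e^{-|\xi|^2/2}/2\pi$ on $\mathbb R^2$. For a Poisson process $\mathcal P_t$ of rate $t$, put
$$\Psi(t)=E\,\frac{t}{k(0)+\sum_{\xi\in\mathcal P_t}k(\xi)}.$$
We show in the appendix that $\Psi<1$, and that $1-\Psi(t)\sim1/(4\pi t)$ as $t\to\infty$. The mass lost by the weights is the measure
$$dQ_n=\big(1-\Psi(ng_1g_2f(s,z))\big)\,q(s,z)\,ds\,dz,\qquad q(s,z)=f_X(s)\frac{f(x,z)}{f_X(x)}.$$
Let $q_n$ be its total mass, and let $\tau\in(0,1]$ solve
$$\tau+\frac1\tau=1+\frac1{1-\rho^2}.\tag{4}$$

**Theorem 3** *Suppose that $d=2$ and Assumptions 1-3 hold, with $h_1\asymp n^{-1/5}$ and $g_1\asymp g_2\asymp n^{-\gamma_0}$, $1/5\le\gamma_0<1/2$. Let $\mu=m$ for 2S1 and $\mu=m-\alpha$ for 2S2. Then $q_n=(ng_1g_2)^{-\tau}n^{o(1)}$ and*
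$$m_1^{2S}(x)=\tilde m_1(x)+\beta_n+\int\mu\,dQ_n+o_p\Big(n^{-2/5}+\int(1+|\mu|)\,dQ_n\Big),\tag{5}$$
*where*
$$\beta_n=-\frac{g_1^2}2Em_1''(X)-\frac{g_2^2}2E(m_2''(Z)|X=x)+\frac12\int q\,\mu\,\frac{g_1^2\partial_1^2f+g_2^2\partial_2^2f}{f}.$$

**Corollary 2** *In Theorem 3 let $\gamma_0=1/5$.*

*a) If $\rho^2<1/7$, both estimators satisfy*
$$\sqrt{nh_1}\Big(m_1^{2S}(x)-m_1(x)-\tfrac12h_1^2m_1''(x)-\beta_n\Big)\xrightarrow{d}N\big(0,\sigma^2R_K/f_X(x)\big).$$

*b) If $\rho^2>1/7$, then $n^{2/5}q_n\to\infty$ and $(m_1^{2S1}(x)-m_1^{2S2}(x))/q_n\xrightarrow{p}\alpha$. Suppose in addition that, for some $M$, $\mu$ has one sign and is bounded away from zero on $\{\min(|s|,|z|)>M\}$. Then*
$$\frac{m_1^{2S}(x)-m_1(x)}{\int\mu\,dQ_n}\xrightarrow{p}1,\qquad \Big|\int\mu\,dQ_n\Big|=n^{-3\tau/5+o(1)}.$$

**Proof** See appendix.

The sign condition holds for both estimators when, for example, $m_1(t)=m_2(t)=t^2-1$. Centering therefore removes the bias $\alpha q_n$ but does not move the critical correlation.

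When $f$ is bounded below, biases of order $1/(ng_1g_2)$ are known for estimators that involve a kernel density estimate (Delyon and Portier, 2016; Cattaneo and Jansson, 2018). They correspond to $\Psi(t)$ for large $t$. The exponent $\tau$ comes from the region where $t$ is bounded.

## 4 Comparison of the Estimators

Table 1 collects Corollaries 1 and 2 for $d=2$. Factors $n^{o(1)}$ are omitted from the slower rates, and the sign condition is assumed.

TABLE 1

| | $\rho^2<1/7$ | $1/7<\rho^2<1/3$ | $\rho^2>1/3$ |
|---|---|---|---|
| M | normal, $n^{-2/5}$ | normal, $n^{-2/5}$ | Cauchy, $n^{-3(1-\rho^2)/5}$ |
| 2S | normal, $n^{-2/5}$, oracle variance | bias, $n^{-3\tau/5}$ | bias, $n^{-3\tau/5}$ |

By (4), $\tau<1-\rho^2$ whenever $\rho>0$. The M-estimator thus has the faster rate for every $\rho^2>1/7$. At $\rho=0.75$ the two rates are about $n^{-0.26}$ and $n^{-0.20}$.

Our theorems do not cover the experiment of Martins-Filho and Yang, whose design is truncated, so the following comparison is informal. Both critical values lie between the correlation 0.25 that they found harmless and the correlation 0.75 that they did not. Also, for independent regressors on the unit square, the approximation $1-\Psi(t)\approx1/(4\pi t)$ suggests that the 2S1 and 2S2 fits of $m$ differ by $\alpha/(2\pi ng_1g_2)$. In their Model 3, $\alpha\approx5.90$. With the bandwidths of their Table 8.3 this gives 2.44, 1.46 and 1.16 for $n=200,350,500$. The differences in bias in their Table 2 are 2.16, 1.43 and 1.11.

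## 5 Conclusion

Under normal regressors, the sensitivity of these estimators to correlation persists in the limit and sets in at a definite point. The Gaussian kernel makes the M-estimator well defined, but nearly singular local fits then dominate it once the correlation or the dimension is large enough. The 2S-estimators can lose the univariate rate earlier. We have not treated data driven bandwidths, backfitting, or the 2S-estimators for $d>2$, and Corollary 2 leaves out the boundary $\rho^2=1/7$.

## 6 Appendix

We write $L=\log n$. The positive constants $C,c$ may change from line to line. "Whp" means with probability tending to one, and "negligible" means $O(e^{-cL^2})$.

Let $B=[-C_0\sqrt L,C_0\sqrt L]^d$, with $C_0$ so large that $B$ contains the sample whp and $\frac12B\supset\{f\ge n^{-2}\}$. On $2B$, $\log f$ and $\log f_Z$ are $C\sqrt L$-Lipschitz. Hence $f$ and $f_Z$ change there by factors $1+O(n^{-c})$ over distances of $n^{o(1)}$ bandwidths. Lemmas 1-3 are stated and proved at the end.

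**Theorem 1.** *Proof* We use the scaled points $\xi_t=((x_t-x)/h_1,z_{t2}/h_2,\dots,z_{td}/h_d)$. Let $u(z)\in\Pi$ be the scaled version of $(x,z)$, and put $u_t=u(z_t)$. The scaled sample has intensity $\lambda(z)$ at $u(z)$.

Write $\hat m(x,z)=\sum_s\ell_s(z)y_s$, so that $W=n^{-1}\sum_t\ell(z_t)$. Any part $W^0$ of $W$ that depends only on the regressors contributes $O_p(\|W^0\|_2)$ to $U_n$.

*Step 1: a representation and a crude bound.* A simplex $T$ is a set of $d+1$ sample points. Let $\Delta_T$ be its volume, $b_T(u)\in\mathbb R^n$ the barycentric coordinates of $u$ with respect to it, and $w_T=\prod_{s\in T}e^{-|\xi_s-u|^2/2}$. Jacobi's formula for least squares, which follows from Cramer's rule and the Cauchy-Binet identity (see Wu, 1986), gives at $u=u(z)$
$$\ell(z)=\sum_T\pi_T(u)\,b_T(u),\qquad\pi_T=\frac{w_T\Delta_T^2}{\sum_{T'}w_{T'}\Delta_{T'}^2}.\tag{6}$$

For $(x,z)\in B$, let $D(z,r)$ be the part of $B$ within scaled distance $r$ of $u(z)$. Choose $r_z$ so that the expected number of points in $D(z,r_z)$ is $L^2$. Put $R_z^2=r_z^2+L^2$ and $D_z=D(z,R_z)$.

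Let $\mathcal E$ be the event that the sample lies in $B$, every $\Delta_T\ge n^{-d-2}$, and every $D(z_t,r_{z_t})$ contains at least $d+2$ points. It holds whp by Lemma 2 and Chernoff's bound. On $\mathcal E$ all volumes lie between $n^{-C}$ and $n^C$. A simplex not contained in $D_{z_t}$ has $w_T$ at most $e^{-L^2/2}$ times that of the $d+1$ points nearest to $u_t$. Such simplices therefore make a negligible total contribution to (6).

We claim that, for a constant $C_1$ depending only on $d$,
$$E\big(\|\ell(z_t)\|_11_{\mathcal E}\mid x_t,z_t\big)\le L^{C_1}(1+\lambda(z_t))^{d+1}.\tag{7}$$
If $r_z<L^2$, the expected number of points in $D_z$ is at most $C\lambda(z)L^{2d}$. If $r_z\ge L^2$, it is at most $CL^2$, because contracting $D_z$ towards $u(z)$ by the factor $r_z/R_z\ge1-L^{-2}$ maps it into $D(z,r_z)$ and changes $f$ by a bounded factor. Contracting $D_z$ by $1/L$ towards the maximizer of $f$ on it shows that the maximum of $f$ on $D_z$ is at most $CL^d$ times its average. So the intensity on $D_z$ is at most $CL^{3d}(1+\lambda(z))/|D_z|$.

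Since $D_z$ is convex and contains $u(z)$, we have $\|b_T\|_1\le(d+1)|D_z|/\Delta_T$ for $T\subset D_z$. By John's theorem, an affine map places $D_z$ between balls of radii 1 and $d$. Lemma 2(a), which allows one vertex to be fixed, then bounds the conditional probability that $\max_{T\subset D_z}\|b_T\|_1>s$ by $L^C(1+\lambda)^{d+1}/s$. Integrating over $s\le n^C$ gives (7).

Fix $A=d+6+2C_1/\kappa$. We divide the $z_t$ into a *dense zone* $\{\lambda>L^A\}$, a *middle zone* $\mathcal M=\{L^{-A}\le\lambda\le L^A\}$ and a *far zone* $\{\lambda<L^{-A}\}$. By (7) and Lemma 1(a), the far zone contributes $o_p(p_n)$ to $U_n$.

*Step 2: the dense zone.* This zone is eventually empty if $\gamma=1$, so let $\gamma<1$. By Bernstein's inequality, whp the local moment matrix at every dense $z_t$ equals $(2\pi)^{d/2}\lambda(z_t)(I+O(L^{-2}))$. Hence, uniformly,
$$\ell_s(z_t)=(1+o(1))\frac{e^{-|\xi_s-u_t|^2/2}}{(2\pi)^{d/2}\lambda(z_t)}\quad\text{if }|\xi_s-u_t|\le L,\tag{8}$$
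and the remaining weights are negligible. By Lemma 1(c) and Bernstein's inequality, the kernel estimate of $f_Z$ is also $(1+o(1))f_Z$ at all $z_s$ with $\lambda(z_s)\ge1$. Up to negligible terms, the dense part of $W_s$ is therefore
$$W_s^D=\vartheta_s\,K\Big(\frac{x_s-x}{h_1}\Big)\frac{Hf_Z(z_s)}{\lambda(z_s)},\qquad0\le\vartheta_s\le2.$$
Here $\vartheta_s=0$ unless $\lambda(z_s)\ge1$ and $|x_s-x|\le Lh_1$. Also, $\vartheta_s\to1$ uniformly for $z_s$ in a compact set and $|x_s-x|\le Lh_1/2$.

Suppose $\kappa>1/2$, so that $v<\infty$. The law of large numbers on compact sets of $z$, and Markov's inequality outside them, give $nh_1\sigma^2\|W^D\|_2^2\xrightarrow{p}v$ and $nh_1\max_s(W_s^D)^2\xrightarrow{p}0$. Lindeberg's theorem, conditionally on the regressors, yields
$$\sqrt{nh_1}\sum_sW_s^D\epsilon_s\xrightarrow{d}N(0,v).\tag{9}$$
If $\kappa\le1/2$, Lemma 1(b,c) gives $f_Z^2/\lambda\le n^{o(1)}p_n^2$ on $\{\lambda\ge1\}$. Then
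$$\|W^D\|_2^2=O_p\Big(H\int_{\lambda\ge1}f_Z^2/\lambda\Big)=o_p(p_n^2).\tag{10}$$

*Step 3: the bias.* The weights reproduce affine functions, so only second order Taylor remainders of $m$ contribute. In the dense zone, (8) and the moment matrix give $\sum_s\ell_s(z_t)(\xi_s-u_t)_j^2=1+o(1)$ for each $j$. By Assumption 1 and dominated convergence, this zone contributes $b_n+o_p(\bar h^2)$ when $\gamma<1$. When $\gamma=1$, $b_n=o(p_n)$.

Elsewhere the remainder on $D_z$ is at most $n^{o(1)}\min(1,\bar h^2R_z^2)$, and $R_z^2\le L^C/\bar h$ when $\lambda(z)\ge\bar h$. By (7) and Lemma 1(a), the other two zones contribute in mean at most
$$n^{o(1)}\big\{\bar h\,P(\lambda(Z)\le L^A)+P(\lambda(Z)<\bar h)\big\}=o(p_n).$$
Since $n^{-1}\sum_tm(x,z_t)-\bar y=m_1(x)+O_p(n^{-1/2})$, we obtain (3).

*Step 4: reduction to thin simplices.* Put $R=L^A$ and $\omega=e^{\sqrt L}$, so that $R_z\le R$ on $\mathcal M$. Let $\mathcal S$ be the $10R$-neighborhood of $u(\mathcal M)$. Its volume is at most $L^C/H$, and the intensity within $20R$ of it is at most $2L^A$. Whp each ball of radius $R$ in $\mathcal S$ contains at most $L^C$ sample points.

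By Lemma 1(c), the evaluation points $u_t$ have intensity $nHf_Z\ge n^{\gamma_1-o(1)}$ on $\Pi\cap\mathcal S$. Apply Chernoff's bound on a grid of side $n^{-c}$, with $c$ small. Whp, simultaneously for all $z\in\mathcal M$, all convex $U\subset\Pi$ within $2R$ of $u(z)$, and all 1-Lipschitz $\varphi$ with $|\varphi|\le R$ on $U$,
$$\frac1n\sum_{t:\,u_t\in U}\varphi(u_t)=Hf_Z(z)\Big(\int_U\varphi+O(n^{-c})\Big).\tag{11}$$

For $z_t\in\mathcal M$, let $\ell^0(z_t)$ be the part of (6) due to simplices within $R$ of $u_t$ that have $\Delta_T>H\omega$. For these simplices $\|b_T\|_1\le L^C/\Delta_T$, so Lemma 2(a) gives $E(\|\ell^0(z_t)\|_2^2\mid x_t,z_t)\le L^C/(H\omega)$. By (11) and Lemma 1(c), the support of $\ell^0(z_t)$ meets those of at most $L^CnHp_n$ of the others. As $P(Z\in\mathcal M)\le L^Cp_n$,
$$\Big\|\frac1n\sum_{z_t\in\mathcal M}\ell^0(z_t)\Big\|_2^2=O_p(L^Cp_n^2/\omega)=o_p(p_n^2).$$

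Call $T\subset\mathcal S$ *thin* if its diameter is at most $5R$ and $\Delta_T\le H\omega$. By Lemma 2(a), the expected number of thin simplices is at most $L^C\omega$. Whp all of them have the following properties.

- (P1) $\Delta_T\ge H/\omega$.
- (P2) Every facet has $(d-1)$-volume at least $2\omega^{-3}$.
- (P3) Every other simplex lying within $10R$ of $T$ has volume at least $\omega^{-5}$.
- (P4) $T$ is farther than $10R$ from $u(\partial\mathcal M)$.

To see this, we bound the expected number of violations. For (P1) it is $L^C/\omega$. For (P2), integrate the vertex opposite a facet $F$, use $|F|^{-1}\le C\omega^{-3/2}|F|^{-3/2}$ for $|F|<2\omega^{-3}$, and apply Lemma 2(b). This gives $L^C\omega^{-1/2}$. Under (P2), every proper face has volume at least $L^{-C}\omega^{-3}$. Applying Lemma 2(a) to the face shared with the other simplex, if any, gives $L^C\omega\cdot\omega^{3-5}$ for (P3). Finally, $\partial\mathcal M$ consists of at most two ellipsoids, which gives $\omega n^{-c}$ for (P4).

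List the vertices of $T$ in order of their indices as $a_0+\delta\nu_a,a_1,\dots,a_d$, where $a$ is a flat configuration. Let $u(z_T)$ be the projection of $a_1$ on $\Pi$. Call $T$ *admissible* if
$$z_T\in\mathcal M,\qquad|a_1-u(z_T)|\le R,\qquad\max_j|a_j-a_1|\le2R,\qquad\Delta_T\le H\omega,$$
and every $d$ of the $a_j$ span a $(d-1)$-volume of at least $\omega^{-3}$.

An admissible simplex is thin and has $|\delta|\le dH\omega^4$. Conversely, by (P2) and (P4), every thin simplex within $R$ of a middle zone $u_t$ is admissible. Put $\Pi_T=\{u\in\Pi:|u-a_1|\le R\}$, which lies in $u(\mathcal M)$ for admissible $T$ by (P4). Up to negligible terms, what remains of $W$ is whp
$$\sum_{T\text{ admissible}}\ \frac1n\sum_{u_t\in\Pi_T}\pi_T(u_t)\,b_T(u_t).\tag{12}$$

*Step 5: when a thin simplex is used.* Fix an admissible $T$ and $u_t\in\Pi_T$. Define $\Gamma$ with $\mathcal P$ the sample points outside $T$, and put $\eta=L^{3/4}$. Using the true vertex in place of $a_0$ changes $\Gamma$ by $O(Hn^{o(1)})$. Recall that $e^{G/2}=H^{-2}$.

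Suppose $\Gamma(u_t)>G+\eta$. Every $T'\ne T$ then has $w_{T'}\le2e^{-\Gamma/2}w_T$. Summing over the at most $L^C$ simplices within $R$ of $u_t$ and using (P1) gives $1-\pi_T\le\omega^Ce^{-\eta/2}$.

Suppose $\Gamma(u_t)\le G-\eta$. If $T$ is not within $R$ of $u_t$, then $\pi_T$ is negligible. Otherwise, exchange its farthest vertex for the nearest point outside $T$. The resulting $T'$ lies within $R$ of $u_t$ and has $w_{T'}\ge\frac12e^{-\Gamma/2}w_T$. By (P3), $\pi_T\le\pi_T/\pi_{T'}\le\omega^Ce^{-\eta/2}$. Thus
$$\pi_T(u_t)=1\{\Gamma(u_t)>G\}+O(\omega^Ce^{-\eta/2})\quad\text{unless }G-\eta<\Gamma(u_t)\le G+\eta.\tag{13}$$

Next, $b_T(u)=e_a\,\nu_a'(u-a_1)/\delta+O(\omega^4)$. The remainder consists of the barycentric coordinates, with respect to $a_1,\dots,a_d$, of the projection of $u$ on their hyperplane. Also $\|e_a\|_1\le\omega^4$ and $|\delta|\ge H\omega^{-2}$. With $\epsilon_T$ the errors at the vertices, define
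$$J_T=\frac{Hf_Z(z_T)}{p_n\delta}\,e_a'\epsilon_T\int_{\Pi_T}1\{\Gamma>G\}\,\nu_a'(u-a_1)\,du,$$
$$E_T=\frac{Hf_Z(z_T)}{p_n|\delta|}\,\|e_a\|_1\int_{\Pi_T}1\{G-\eta<\Gamma\le G+\eta\}\,|u-a_1|\,du.$$

Each set $\{\Gamma>s\}$ is an intersection of half spaces, so (11) applies to it. The error terms from (11), (13) and $b_T$ are $o(p_n\omega^{-2})$ per simplex, and there are $O_p(L^C\omega)$ simplices. By (P3), distinct admissible simplices share no vertex. The contribution of (12) to $U_n/p_n$ is therefore
$$\sum_TJ_T+O_p\Big(\big(\textstyle\sum_TE_T^2\big)^{1/2}\Big)+o_p(1).\tag{14}$$

*Step 6: the limit.* The variables $J_T$ and $E_T$ depend only on the observations within $6R$ of $a_1$, all of which lie in $\mathcal S$. An observation falls in $\mathcal S$ with probability $p=O(Rh_1)\to0$. The binomial$(n,p)$ and Poisson$(np)$ laws differ by at most $p$ in total variation (Barbour and Hall, 1984). We may thus replace the sample in $\mathcal S$ by a randomly ordered Poisson process with the same intensity.

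By the Mecke formula (Last and Penrose, 2017, Theorem 4.4), the expectation of a sum over simplices is $1/(d+1)!$ times an integral over the vertices against the product intensity, with the other points forming the same Poisson process. In our parametrization the volume element is $H^{-1}d\delta\,da\,dz$. For bounded summands we may freeze the intensity at $\lambda(z)$, both for the vertices and for the other points, at a total cost $O(L^C\omega n^{-c})=o(1)$. We use
$$\int_{\mathbb R}\min(M^2/\delta^2,1)\,d\delta=4|M|,\qquad\int_{\mathbb R}\big(1-\cos(M/\delta)\big)\,d\delta=\pi|M|.$$

With $\bar\psi$ as in Lemma 3, the first identity gives
$$E\sum_T\min(E_T^2,1)\le\frac C{p_n}E\Big[\bar\psi\big((G-\eta)\lambda(Z)^{2/d}\big)-\bar\psi\big((G+\eta)\lambda(Z)^{2/d}\big)\Big]+o(1).\tag{15}$$
This tends to zero by Lemmas 1(a) and 3, since $\eta/G\to0$.

Now fix $\theta\in\mathbb R$ and write $\theta J_T=M/\delta$. The factor $M$ does not depend on $\delta$, and $|M|\le HL^C|e_a'\epsilon_T|$. Given $a$, the admissible $\delta$ form a symmetric interval of half length at least $H\omega L^{-C}$. The integral of $1-e^{iM/\delta}$ over this interval is therefore real and equals $\pi|M|$ times a factor in $[0,1]$. That factor tends to one uniformly for bounded $|e_a'\epsilon_T|$.

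After rescaling to unit intensity, the restrictions on $a$ and $u$ disappear in the limit, uniformly in $z\in\mathcal M$. The integrand is dominated by a multiple of that of $\bar\psi(0)$. Removing the restrictions and the factor thus changes the integral over $a$ by a uniform $o(1)$, which is also at most $C\bar\psi(G\lambda^{2/d})$. By Lemmas 1(a) and 3,
$$E\sum_T(e^{i\theta J_T}-1)=-\frac{|\theta|}{p_n}E\big[\psi(G\lambda(Z)^{2/d})1\{Z\in\mathcal M\}\big]+o(1)\to-c_*|\theta|.\tag{16}$$

Partition $\Pi$ into cubes of side $\omega^2$, and discard the simplices with $u(z_T)$ within $10R$ of a cube boundary. Their expected number is $O(L^C/\omega)$. The sums $S_j$ of the remaining $J_T$ over the cubes are independent, and at most $n^{o(1)}/H$ cubes are involved.

If $n_j$ is the number of terms in $S_j$, Lemma 2(a) and the lower bound on the faces give $En_j\le n^{o(1)}H$ and $En_j(n_j-1)\le n^{o(1)}H^2$. Moreover,
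$$\Big|Ee^{i\theta S_j}-1-E\sum_{T\text{ in cube }j}(e^{i\theta J_T}-1)\Big|\le3En_j(n_j-1).$$
Multiplying over $j$ and using (16) gives $E\exp(i\theta\sum_TJ_T)\to e^{-c_*|\theta|}$.

The middle zone's contribution to $U_n/p_n$ therefore converges to $c_*\mathcal C$ in every case. By Lemma 1(b), $nh_1p_n^2$ tends to zero in case (i), where $\kappa>1/2$, and to infinity otherwise. The theorem now follows from (9) and (10). ∎

**Theorem 2.** *Proof* Put $\zeta=(nh_1\cdots h_d)^{-1/d}$, which grows like a power of $n$. We repeat the preceding proof with $\zeta h_j\asymp n^{-1/d}$ in place of $h_j$ in the scaling and in $H$, $N$, $\lambda$ and $\bar h$. Now $\lambda(z)=f(x,z)$, the kernel weights are $\exp(-\zeta^2|\xi_s-u|^2/2)$, and the dense zone is empty. Set $p_n=1$ and $G=0$.

Step 1 holds because $\zeta\ge1$. Under Assumption 2, the proof of Lemma 1 gives $P(\lambda(Z)\le t)\le Ct^{\kappa/2}$. We also have $f_Z\le C$ and $nHf_Z\ge c\lambda/h_1$. These replace Lemma 1 in Steps 1, 3 and 4.

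In the compact case, take $\kappa=1$ in $A$ and let $B$ be the rectangle. Let $\mathcal M$ be the points of the support of $Z$ at distance at least $n^{-1/(2d)}$ from its boundary, and let the far zone be the rest. The far zone then has probability $O(n^{-1/(2d)})$, the two bounds on $f_Z$ hold, and $R_z\le L^C$ everywhere. So the same steps apply.

In Step 5 the factor $e^{-\Gamma/2}$ becomes $\exp\{-\zeta^2(\Gamma+O(Hn^{o(1)}))/2\}$, while all ratios of volumes are at most $n^C$. Hence (13) holds with a negligible error for $\eta=n^{-c}$ and $c$ small. In Step 6, (15) tends to zero by continuity of $\bar\psi$ at zero, and the limit in (16) becomes $-\psi(0)|\theta|$. ∎

**Theorem 3.** *Proof* In this proof $N=ng_1g_2$ and $\lambda=Nf$ on $\mathbb R^2$, and distances are scaled by $(g_1,g_2)$. We put $\bar f=E\hat f$ and $S_j=N\hat f(x_j,z_j)=\sum_tk(\xi_t-\xi_j)$. Reflecting $Z$ if necessary, the correlation is $\rho$. Integrals outside $B$ are omitted, since Gaussian tails make them $O_p(n^{-1})$ for large $C_0$. We treat 2S1 first.

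*Step 1: the lost mass.* Put $I(s)=\int(1-e^{-sk})$. Since $\int k=1$ and $k<k(0)$ away from the origin, $I'(s)>e^{-sk(0)}$. The Laplace transform of a Poisson sum then gives, for $t>0$,
$$\Psi(t)=\int_0^\infty te^{-sk(0)-tI(s)}ds<\int_0^\infty tI'(s)e^{-tI(s)}ds=1.$$
For a point $p$, let $S$ be the kernel sum at $p$ over $n-1$ observations, and put $\Psi_n(p)=\lambda(p)E(k(0)+S)^{-1}$. We claim that, uniformly on $2B$,
$$f/\bar f-\Psi_n=(1+o(1))(1-\Psi(\lambda))\asymp(1+\lambda)^{-1}.\tag{17}$$

It suffices to consider sequences along which $\lambda\to t\in[0,\infty]$. If $t<\infty$, then $S$ converges in law to the Poisson sum and $f/\bar f\to1$, which gives (17). If $t=\infty$, then $\bar S=ES=(1-1/n)\lambda\bar f/f$ and $V(S)\sim\lambda\int k^2=\lambda/4\pi$. Also $E(S-\bar S)^4=O(\lambda^2)$ and $P(S<\bar S/2)\le e^{-c\lambda}$. Hence
$$E\frac1{k(0)+S}=\frac1{k(0)+\bar S}+E\frac{(S-\bar S)^2}{(k(0)+\bar S)^2(k(0)+S)}=\frac1{\bar S}-\frac{1+o(1)}{4\pi\lambda^2}.$$
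The same expansion for the Poisson sum gives $1-\Psi(t)\sim1/(4\pi t)$, and (17) follows.

The quadratic parts of $-2\log q$ and $-2\log f$ are $s^2+z^2/\kappa$ and $(s^2-2\rho sz+z^2)/\kappa$. The minimum of their ratio is the smaller root of $\kappa\tau^2-(1+\kappa)\tau+\kappa=0$, which is (4). So $q\le n^{o(1)}f^\tau$ on $B$, and $q_n\le n^{o(1)}N^{-\tau}$. For the matching lower bound, integrate over a unit disc, in the original coordinates, around a point in the minimizing direction at which $\lambda=1$.

*Step 2: moments of a random measure.* Define the signed measure $\chi$ by
$$\int\varphi\,d\chi=g_1g_2\sum_j\frac{\varphi(x_j,z_j)\,y_j}{S_j}-\int\varphi m,$$
so that $E\int\varphi\,d\chi=\int\varphi m(\Psi_n-1)$. Suppose $|\varphi|(1+|m|)\le n^C$, and let $\varphi^*(p)$ be the supremum of this function within scaled distance $L$ of $p$. Then, up to a negligible term,
$$V\Big(\int\varphi\,d\chi\Big)\le L^Cg_1g_2\int\frac{\varphi^{*2}}{1+\lambda}.\tag{18}$$

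Indeed, by Chernoff's bound and $S_j\ge k(0)$, all $S_j\ge cL^{-2}(1+\lambda(x_j,z_j))$ outside an event of negligible probability. This bounds the variance due to the errors.

For the part due to $m$, note that the sum of $1/S_j$ over the points in any scaled unit square is at most $C$. Deleting observation $t$ changes each other $1/S_j$ by at most $2k(\xi_j-\xi_t)/S_j^2$. It therefore changes the whole sum by at most $L^Cg_1g_2\varphi^*/(1+\lambda)$, evaluated at $(x_t,z_t)$, plus a negligible term. The Efron-Stein inequality bounds the variance by the sum over $t$ of the expected squared changes, which gives (18).

*Step 3: the expansion.* Let $\hat q(s,z)=\hat f_X(s)\sum_ts_t(x)K_{g_2}(z-z_t)$. Then
$$\sum_ts_t(x)\hat\gamma(z_t)=\int\hat q\,m+\int\hat q\,d\chi,$$
and
$$\int\hat q\,m=\alpha+\frac1n\sum_t(K_{g_1}*m_1)(x_t)+\sum_ts_t(x)(K_{g_2}*m_2)(z_t).$$
By Taylor's theorem and dominated convergence,
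$$m_1^{2S1}(x)-\tilde m_1(x)=-\frac{g_1^2}2Em_1''-\frac{g_2^2}2E(m_2''|X=x)-\int\hat q\,d\chi+o_p(n^{-2/5}).\tag{19}$$

The form of the local linear weights gives $\hat q=A_0\hat q_0+A_1\hat q_1$, where $A_0\xrightarrow{p}1/f_X(x)$, $A_1\xrightarrow{p}0$, $\hat q_l(s,z)=\hat f_X(s)\hat c_l(z)$ and
$$\hat c_l(z)=\frac1n\sum_tK_{h_1}(x_t-x)\Big(\frac{x_t-x}{h_1}\Big)^lK_{g_2}(z-z_t).$$
Put $\bar q_l=E\hat f_X\,E\hat c_l$. On $2B$ we have $\bar q_0=(1+o(1))f_X(x)q$ and $|\bar q_1|\le Cq$.

We first replace $\hat q_l$ by $\bar q_l$. Let the superscript $\circ$ denote the use of bandwidths $g_j/\sqrt2$, and let $K^\circ$ be the corresponding product kernel. As the kernel is Gaussian,
$$\int(\hat q_l-\bar q_l)\,d\chi=\int(\hat q_l^\circ-\bar q_l^\circ)\,(\chi*K^\circ).$$
On $B$, $V(\hat f_X^\circ)\le Cf_X/(ng_1)$ and $V(\hat c_l^\circ(z))\le Cf(x,z)/(nh_1g_2)$. Write
$$\hat q_l^\circ-\bar q_l^\circ=\hat f_X^\circ(\hat c_l^\circ-E\hat c_l^\circ)+(\hat f_X^\circ-E\hat f_X^\circ)E\hat c_l^\circ.$$
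Since $q$ is a product, the integral of each squared term divided by $q$ factors. Markov's inequality for each factor gives $\int_B(\hat q_l^\circ-\bar q_l^\circ)^2/q=O_p(L/(nh_1g_2))$.

On $2B$ we also have
$$f/\bar f-1=-\frac{g_1^2\partial_1^2f+g_2^2\partial_2^2f}{2f}+O(L^Cg_1^4).\tag{20}$$
By (17), (18), (20) and $g_1^4\le C/N$, we get $E(\chi*K^\circ)^2\le n^{o(1)}/(1+\lambda)$ on $B$. The Cauchy-Schwarz inequality now yields
$$\int(\hat q_l-\bar q_l)\,d\chi=O_p\Big(n^{o(1)}\sqrt{q_n/(nh_1g_2)}\Big).$$
This is $o_p(q_n)$ unless $\tau=1$ and $\gamma_0=1/5$, in which case it is $O_p(n^{-3/5+o(1)})$.

Next, (18) and $q\le n^{o(1)}f^\tau$ show that $\int\bar q_l\,d\chi$ has standard deviation at most
$$n^{o(1)}g_1\max(N^{-\tau},N^{-1/2})=o(q_n+n^{-2/5}).$$
Its mean is $\int\bar q_lm(f/\bar f-1)-\int\bar q_lm(f/\bar f-\Psi_n)$. Evaluating the two integrals by (20) and (17) and substituting in (19) proves (5) for 2S1.

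The argument does not use $\sigma>0$. For the constant response $y_t=1$, it shows that the 2S1 estimator takes the value $O(n^{-2/5})+q_n+o_p(n^{-2/5}+q_n)$. Call this value $\hat d_n$. By linearity,
$$m_1^{2S1}(x)-m_1^{2S2}(x)=\bar y\,\hat d_n.\tag{21}$$
Hence 2S2 differs from 2S1 applied to $y_t-\alpha$ by $(\alpha-\bar y)\hat d_n=o_p(n^{-1/2})$. This proves (5) for 2S2. ∎

**Corollary 2.** *Proof* We have $q_n=n^{-3\tau/5+o(1)}$ and $\int(1+|\mu|)\,dQ_n=n^{o(1)}q_n$. By (4), $\tau$ decreases in $\rho^2$ and equals $2/3$ at $\rho^2=1/7$. Part a) follows from (5) and the standard normal limit of $\tilde m_1(x)$. The first claims of b) follow from (21).

On $B\cap\{\min(|s|,|z|)\le M\}$, comparing the quadratic forms along the axes gives $q\le n^{o(1)}f^\kappa$. This set thus contributes at most $n^{-3\kappa/5+o(1)}$ to $\int(1+|\mu|)\,dQ_n$, which is $o(q_n)$ since $\tau<\kappa$. Under the sign condition it follows that $|\int\mu\,dQ_n|\asymp\int(1+|\mu|)\,dQ_n$, and (5) applies. ∎

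**Lemma 1** *Under the conditions of Theorem 1:*

*a) $P(\Lambda\le t)/p_n\to t^\kappa$, and this ratio is at most $C\max(t^{\kappa/2},t^2)$ for all $t>0$.*

*b) $p_n=N^{-\kappa}n^{o(1)}$. If $\gamma<1$, then $N^\kappa p_n$ tends to infinity when $\rho x\ne0$ and to zero otherwise.*

*c) On $B$, $f_Z(z)\le n^{o(1)}f(x,z)^\kappa$ and $nHf_Z(z)\ge c\lambda(z)/h_1$. If also $\lambda(z)\le2L^A$, then $f_Z(z)\le L^Cp_n$.*

*Proof* A linear change of $z$ makes $Z$ standard normal and gives $f(x,z)=f_0e^{-Q(z)}$, with
$$Q(z)=\frac{(z_2-\rho x)^2}{2\kappa}+\frac12\sum_{j>2}z_j^2.$$
As $s\to\infty$,
$$P(Q(Z)\ge s)\sim\begin{cases}Cs^{(d-3)/2}e^{-s},&\rho=0,\\ Cs^{-1/2}\cosh(\rho x\sqrt{2\kappa s})\,e^{-\kappa s},&\rho>0.\end{cases}$$
The first line is a gamma tail. The second is a normal tail when $d=2$. For $d>2$ it follows from Breiman's (1965) lemma: multiplying a variable whose tail is regularly varying of index $-\kappa$ by an independent nonnegative factor, with a finite moment of some order above $\kappa$, changes the tail asymptotically by a constant.

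So $e^{Q(Z)}$ has a regularly varying tail of index $-\kappa$, and $p_n$ is the displayed probability at $s=\log(f_0NG^{d/2})\to\infty$. This gives b). With Potter's bounds (Bingham, Goldie and Teugels, 1987, Theorem 1.5.6) it also gives a).

The first two claims of c) follow from $\kappa Q(z)\le|z|^2/2+O(\sqrt L)$ and $f(x,z)\le Cf_Z(z)$. For the last, $f_Z$ and $\lambda$ vary by bounded factors on the ball of radius $1/L$ around $z$. Thus $f_Z(z)\le CL^{d-1}P(\lambda(Z)\le CL^A)$, and a) applies. ∎

**Lemma 2** *Let all points range over a ball of radius $R\ge1$ in $\mathbb R^d$. Write $|F|$ for the $j$-volume spanned by a set $F$ of $j+1$ points, with $|F|=1$ for $j=0$.*

*a) If $0\le j<d$, the completions of $F$ to a simplex of volume at most $s$ have Lebesgue measure at most $CR^Cs/|F|$.*

*b) For fixed $a_1$ and $0\le b<2$, $\int|\{a_1,\dots,a_d\}|^{-b}\,da_2\cdots da_d\le CR^C$.*

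*Proof* A volume is a constant times the product of the distances from each vertex to the affine hull of the preceding ones. For the first $d$ vertices these hulls have codimension at least two, so the distance raised to the power $-b$ has integral at most $CR^C$. This gives b). For a), the last vertex is confined to a slab of width $Cs$ divided by the volume of the opposite facet. Integrate it first, and then the other free vertices with $b=1$. ∎

**Lemma 3** *With $\mathcal P$ of unit rate, let $\bar\psi(s)=\int\|e_a\|_1\int_\Pi P(\Gamma(u)>s)\,|u-a_1|\,du\,da$. Then $\psi$ and $\bar\psi$ are finite and continuous on $\mathbb R$, and for $s\ge0$,*
$$0<\psi(s)\le C\bar\psi(s)\le Ce^{-cs^{d/2}}.$$
*If $\mathcal P$ has rate $t$, the same integrals at level $G$, multiplied by $t^{d+1}$, equal $\psi(Gt^{2/d})$ and $\bar\psi(Gt^{2/d})$.*

*Proof* Under dilation, $da$ has degree $d^2$ and the inner integral has degree $d$. This gives the last claim.

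In $\bar\psi$, translate $u$ to the origin, so that $a_1$ runs over $\mathbb R^d$. In the unit ball, $\|e_a\|_1\le C/|\{a_1,\dots,a_d\}|$. By Lemma 2(b) and homogeneity, the integral of $\|e_a\|_1|a_1|$ over $\{\max_j|a_j|\le r\}$ equals $Cr^{d(d+1)}$ with $C$ finite. With $v_d$ the volume of the unit ball,
$$\bar\psi(s)=C\int_0^\infty\exp\{-v_d(r^2+s)_+^{d/2}\}\,r^{d(d+1)-1}dr.$$
This is finite and continuous, and $(r^2+s)^{d/2}\ge r^d+s^{d/2}$ gives the exponential bound. From (2), $\psi\le C\bar\psi$ and $|\psi(s)-\psi(s')|\le C|\bar\psi(s)-\bar\psi(s')|$.

For positivity, $E|e_a'\vec\epsilon\,|\ge E|\epsilon|>0$ by Jensen's inequality. The second expectation in (2) is at least $|\int_\Pi P(\Gamma(u)>s)\,\nu_a'(u-a_1)\,du|$. This is continuous in $a$, and it is positive when the hyperplane of $a$ is parallel to $\Pi$ and distinct from it. ∎
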